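# Deriving Fisher's Discriminant by Repeated Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of choosing a linear projection for the test of whether two Gaussian points are related or independent. Bar-Hillel and Weinshall (2007) stated that the Fisher Linear Discriminant (FLD) maximizes the expected margin of this test, and sketched a proof. We give a short and complete proof, which evaluates no divergence and uses no eigenvalue separation theorem. When the projection of one point is fixed, the best projection of the other is given by linear regression. Applying this observation to the two points in turn yields the power method, whose limit is FLD. The same observation identifies all the optimal projections.

## 1. Introduction

Similarity functions are often learnt after the data has been reduced to a few dimensions, and their quality then depends on the directions retained. For the coding similarity of (Bar-Hillel & Weinshall, 2007) there is a natural way to choose these directions. This similarity is a log-likelihood ratio, so a projection can be scored by the expected margin of the corresponding test. Up to a constant, the score is a weighted average of two Kullback-Leibler divergences, one in each direction. Theorem 1 of that paper states that FLD is optimal for every weighting. The proof sketched there writes the divergences in closed form, bounds them by approximating a conditional covariance, maximizes the bound, and shows that the maximum is attained.

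A more direct technique is known from related problems: express the divergence through the eigenvalues of the projected problem, and bound these by the Poincaré separation theorem. It is applied to two zero-mean Gaussians in (Dwivedi et al., 2022); see also (Chen & Kortje, 2024). The closest result to ours is Proposition 2 of (Tsur et al., 2023), which uses a separation theorem of (Rao, 1979) to show that canonical correlation analysis maximizes the mutual information between two Gaussian projections. This covers one of the two divergences, and the technique extends to their average.

The contribution of this paper is a proof that needs neither the closed form nor the separation theorem. We allow the two points to have different projections, and in Section 2 we show that the best companion of any projection is given by regression. In Section 3 we repeat this step. The margin never decreases, and from a generic starting point both projections converge to FLD. Section 4 compares the argument with the earlier ones.

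The ingredients are classical. Preservation of divergence by sufficient statistics is due to (Kullback & Leibler, 1951). Sufficiency of the Gaussian regression is well known, and was recently used for the information bottleneck in (Armstrong, 2026). Alternating regressions are used to compute maximal correlation in (Breiman & Friedman, 1985), and a related iteration appears in (Chechik et al., 2005). The limit we take is that of subspace iteration (Golub & Van Loan, 1996). We are not aware of an earlier proof of the theorem which combines them in this way.

## 2. Margin based on Two Projections

### 2.1. General definition

Following (Bar-Hillel & Weinshall, 2007), we center the data and consider two hypotheses about points $x,x'\in R^d$:

- Under $H_1$ the pair is Gaussian, with the nonsingular covariance matrix
$$\begin{pmatrix}\Sigma_x&\Sigma_{xx'}\\ \Sigma_{xx'}&\Sigma_x\end{pmatrix}.\tag{1}$$
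In particular, $\Sigma_{xx'}$ is symmetric.
- Under $H_0$ the points have the same marginals as under $H_1$, but are independent.

**Margin of two projections:** Fix $0\le\alpha\le1$. For matrices $A,B$ with $d$ rows, let $z=A^tx$ and $z'=B^tx'$, and define

$$\begin{aligned}J(A,B)={}&\alpha\,D_{kl}[p(z,z'|H_1)\,\|\,p(z,z'|H_0)]\\&+(1-\alpha)\,D_{kl}[p(z,z'|H_0)\,\|\,p(z,z'|H_1)].\end{aligned}\tag{2}$$

The problem posed by Bar-Hillel and Weinshall is to maximize $J(A,A)$ over $A\in M_{d\times k}$.

Write $[A]$ for the column space of $A$. Divergences are unaffected by invertible changes of variables, so $J(A,B)$ depends only on $[A]$ and $[B]$. Dependent columns give redundant coordinates, which we delete before writing densities. Both hypotheses are symmetric in the two points, so $J(A,B)=J(B,A)$.

The margin is also continuous in $(A,B,\Sigma_{xx'})$, as long as $A,B$ have full column rank and (1) is positive definite. Indeed, each divergence is the expectation of a constant plus a quadratic form, and both the coefficients and the covariance vary continuously.

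**Discarding coordinates:** Let $p,q$ be Gaussian densities of a vector $(u,w)$. Factoring each into a marginal and a conditional gives

$$D_{kl}[p\,\|\,q]=D_{kl}[p(u)\,\|\,q(u)]+E_{p(u)}D_{kl}[p(w|u)\,\|\,q(w|u)].\tag{3}$$

The last term is nonnegative. It vanishes exactly when the conditionals agree, that is, when $p/q$ does not depend on $w$. This condition is symmetric in $p$ and $q$. Hence, for every $\alpha$, *discarding $w$ cannot increase the margin, and preserves it exactly when the likelihood ratio does not depend on $w$.*

### 2.2. The regression step

Denote $T=\Sigma_x^{-1}\Sigma_{xx'}$. If the first point is projected by $A$, then all that matters about the second point is its prediction of $A^tx$.

**Lemma 1.** *For all $A,B$ we have $J(A,B)\le J(A,TA)$, with equality if and only if $[TA]\subseteq[B]$.*

*Proof.* We may assume that $A,B$ have independent columns. The likelihood ratio of $(z,x')$ is $p(z|x',H_1)/p(z)$. Its numerator is a Gaussian density with a fixed covariance and with mean

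$$A^t\Sigma_{xx'}\Sigma_x^{-1}x'=(TA)^tx'.$$

Complete $z'=B^tx'$ to a system of linear coordinates $(z',w)$ for $x'$. The ratio is free of $w$ exactly when this mean is, that is, when $[TA]\subseteq[B]$. Discarding $w$ therefore gives $J(A,B)\le J(A,I)$, with equality exactly in that case. In particular, $J(A,TA)=J(A,I)$. □

## 3. The Optimal Projection

In Section 3.1 we find the optimal projections for any covariance of the form (1). In Section 3.2 we recover the original statement as a special case.

### 3.1. The FLD limit

The matrix $T$ is self-adjoint for the inner product $a^t\Sigma_xb$, so it is diagonalizable with real eigenvalues. Order them so that $|\lambda_1|\ge\dots\ge|\lambda_d|$, breaking ties in any way, and put $\lambda_{d+1}=0$. Fix $1\le k\le d$.

**FLD matrix:** We call $F\in M_{d\times k}$ an FLD matrix if its columns are independent eigenvectors of $T$ with eigenvalues $\lambda_1,\dots,\lambda_k$, for some such ordering.

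**Theorem 1.** *Let $F$ be an FLD matrix and let $0\le\alpha\le1$.*

*(a) For all $A,B\in M_{d\times k}$ we have $J(A,B)\le J(F,F)$. In particular, $F$ maximizes $J(A,A)$.*

*(b) If $A\in M_{d\times k}$ maximizes $J(A,A)$, then $[A]$ is spanned by the columns of an FLD matrix, possibly omitting columns with eigenvalue zero.*

*Proof.* Choose a $\Sigma_x$-orthonormal eigenbasis $V$ of $T$ whose first $k$ vectors span $[F]$. In the coordinates $V^tx$, $V^tx'$ we may take

$$\Sigma_x=I,\qquad \Sigma_{xx'}=T=\mathrm{diag}(\lambda_1,\dots,\lambda_d),\qquad F=\begin{pmatrix}I_k\\0\end{pmatrix}.$$

(a) Enlarging $[A]$ or $[B]$ cannot decrease the margin, so assume that both matrices have rank $k$. Applying Lemma 1 and the symmetry of $J$ in turn, we get

$$J(A,B)\le J(A,TA)\le J(TA,T^2A)\le J(T^2A,T^3A)\le\cdots\tag{4}$$

Suppose first that $|\lambda_k|>|\lambda_{k+1}|$ and that the top $k\times k$ block of $A$ is invertible. By a change of basis in $[A]$, make this block $I_k$. Let $A_n$ be $T^nA$ with its $j$-th column divided by $\lambda_j^n$, for each $j$. The top block of $A_n$ is $I_k$, and its other entries are

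$$a_{ij}(\lambda_i/\lambda_j)^n\longrightarrow0\qquad(j\le k<i).$$

Thus $A_n\to F$, and (4) gives $J(A,B)\le J(A_n,A_{n+1})\to J(F,F)$.

In general, replace $A$ by $A+\epsilon F$ and increase each of $|\lambda_1|,\dots,|\lambda_k|$ by $\epsilon$. For all small $\epsilon>0$, the matrix (1) remains positive definite and both suppositions hold, with the same $F$. Letting $\epsilon\to0$ proves (a).

(b) If $A$ is a maximizer, then (a) gives $J(A,TA)\le J(F,F)=J(A,A)$, so $[TA]\subseteq[A]$ by Lemma 1. Hence $[A]$ has an orthonormal basis of eigenvectors, with eigenvalues $(\lambda_i)_{i\in S}$ for some set $S$ of at most $k$ indices. In this basis $(z,z')$ splits into independent scalar pairs under both hypotheses, and their divergences add. The same holds for $F$, so

$$\sum_{i\in S}\phi(|\lambda_i|)=J(A,A)=J(F,F)=\sum_{i=1}^k\phi(|\lambda_i|).\tag{5}$$

Here $\phi(r)$ is the margin of a scalar pair with correlation $r$ under $H_1$. The sign of the correlation is immaterial, since one coordinate can be negated.

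Clearly $\phi(0)=0$. Moreover, $\phi$ is strictly increasing on $[0,1)$: for $0<r<1$ and $0\le c<1$, Lemma 1 with $\Sigma_x=I_2$, $T=\mathrm{diag}(r,0)$, $A=(1,0)^t$ and $B=(c,\sqrt{1-c^2})^t$ reads $\phi(cr)<\phi(r)$. Therefore (5) forces the numbers $(|\lambda_i|)_{i\in S}$, sorted and padded with zeros to length $k$, to be $|\lambda_1|,\dots,|\lambda_k|$. □

### 3.2. The sign of the eigenvalues

Bar-Hillel and Weinshall select the highest eigenvalues, without absolute values. Their result concerns pairs obtained by choosing a class and then drawing two points from it independently (see their Section 2.1). If class $h$ has probability $\pi_h$ and mean $m_h$, this sampling gives

$$\Sigma_{xx'}=E[x(x')^t]=\sum_h\pi_hm_hm_h^t,$$

the between-class scatter matrix. It is positive semidefinite, so all the $\lambda_i$ are nonnegative and the two orderings agree. Theorem 1 thus contains their theorem, for all $k$ and all $0\le\alpha\le1$, including repeated and zero eigenvalues.

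If only the Gaussian form (1) is assumed, the absolute values are necessary. Take $\Sigma_x=I_2$, $\Sigma_{xx'}=\mathrm{diag}(0,-\frac12)$ and $k=1$. The highest eigenvalue is $0$, and its eigenvector has margin $0$. The other eigenvector has margin $\phi(\frac12)>0$.

## 4. Relation to Other Proofs

The simplest alternative we know is the separation argument of (Dwivedi et al., 2022; Tsur et al., 2023), adapted to the objective (2). After the same initial choice of coordinates, it proves optimality in four steps:

1. Diagonalize a second time, to obtain the canonical correlations $r_1\ge\dots\ge r_k$ of an arbitrary projected pair.
2. Evaluate both divergences, obtaining
$$J=\sum_{j=1}^k\Big[(1-\alpha)\frac{r_j^2}{1-r_j^2}+\big(\tfrac12-\alpha\big)\log(1-r_j^2)\Big].$$
3. Verify that the summand increases with $r_j$ for every $\alpha$.
4. Prove or quote the separation inequalities $r_j\le|\lambda_j|$, which come from the min-max principle.

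None of these steps occurs in the proof of Theorem 1(a), nor does the auxiliary bound of the original sketch. They are replaced by Lemma 1 and a passage to the limit. The only inequality behind (4) is the nonnegativity of a divergence, which is why the two divergences and all values of $\alpha$ are handled together. Scalar pairs enter only in the uniqueness statement (b), where Lemma 1 again removes the need for a formula.

## 5. Summary

We proved that FLD maximizes the expected margin of Gaussian coding similarity, and determined all the maximizers. The proof rests on one fact: given a projection $A$ of one point, the projection $\Sigma_x^{-1}\Sigma_{xx'}A$ of the other loses nothing. FLD is optimal because it is the limit of repeating this step.
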